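# Kernel regression in high dimensions: The learning curve counts the bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions kernel ridge regression with a radial kernel learns in high dimensions when the inputs are not normalized. Every radial kernel that is positive definite in all dimensions is a mixture of Gaussian kernels, and the answer depends on the number $m$ of bandwidths in the mixture. Take data with independent coordinates up to a well-conditioned linear map, and $n=d^s$ samples with $s$ not an integer. If the mixture has no constant term, the kernel interpolant is asymptotically the orthogonal projection of the target onto the span of the functions $|x|^{2j}p(x)$ with $\deg p+j+\lfloor j/m\rfloor<s$. A polynomial of degree $j$ in $|x|^2$ thus costs $d^{2j}$ samples with the Gaussian kernel, $d^{\lfloor 3j/2\rfloor}$ with a sum of two Gaussian kernels, and $d^{j}$ with the Laplace kernel. The last exponent is optimal among smooth rotation-invariant kernels with nonvanishing regularization. For $n\asymp d$ we derive an exact risk formula, by which the Gaussian kernels are the only radial kernels that learn nothing about $|x|^2$.

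## 1 Introduction

A recurring message in the theory of high dimensional kernel ridge regression (KRR) is that the choice of kernel hardly matters. When the sample size $n$ is proportional to the dimension $d$, a smooth kernel matrix is close to a regularized linear one [EK10, LR20, BMR21]. When $d^q\ll n\ll d^{q+1}$ and the data are uniform on a sphere, every generic rotation-invariant kernel fits the best polynomial of degree $q$ [GMMM21, MMM22].

Liu, Liao and Suykens [LLS21] carry the proportional analysis over to radial kernels $h(|x-x'|^2/d)$. Here the linearization has two extra terms,
$$h'(2)\,A+\tfrac12h''(2)\,A\odot A,\qquad A_{ij}=\frac{|x_i|^2+|x_j|^2}{d}-2,$$
where we normalize $\mathbb E|x|^2=d$. These terms have bounded rank, and [LLS21] find that they affect neither the eigenvalue decay nor the leading variance bound. They interpret their bounds as universality in the kernel, and they note that the analysis extends to the Laplace kernel. Their synthetic target, however, is $\sin(|x|^2)$, which is a function of the very variable that $A$ records.

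This suggests a question. *What do these low-rank terms, and their higher-order analogues, allow KRR to learn, and is it the same for all radial kernels?* We show that it is not the same, and that the sample sizes can differ by arbitrarily large powers of $d$.

**Table 1.** The exponent $w$ such that learning $(|x|^2-d)^j$ takes $d^{w}$ samples.

| kernel | $j=1$ | $2$ | $3$ | $4$ | $5$ | general $j$ |
|---|---|---|---|---|---|---|
| Gaussian | 2 | 4 | 6 | 8 | 10 | $2j$ |
| Gaussian plus a constant | 1 | 3 | 5 | 7 | 9 | $2j-1$ |
| sum of two Gaussians | 1 | 3 | 4 | 6 | 7 | $j+\lfloor j/2\rfloor$ |
| sum of three Gaussians | 1 | 2 | 4 | 5 | 6 | $j+\lfloor j/3\rfloor$ |
| Laplace, Matérn, inverse multiquadric | 1 | 2 | 3 | 4 | 5 | $j$ |

Our findings are the following.

- For $n\asymp d$, the extra terms change the risk at leading order. They act through the number $h''-h'^2/h$, which vanishes only for Gaussian kernels (Theorem 3.1).
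- At every non-integer polynomial scale, KRR is asymptotically an orthogonal projection onto an explicit space of polynomials. The space depends on the kernel only through the number of bandwidths and the presence of a constant term. It is the same for all data distributions in our class, and the target can be any square-integrable function (Theorem 3.2).
- The space learned by the Laplace kernel is the largest that a smooth rotation-invariant kernel with nonvanishing regularization can learn (Theorem 3.3).
- Tuning the bandwidth and the ridge of a single Gaussian kernel does not close the gap (Proposition 4.2).

Section 2 fixes the setting. Section 3 states the results, compares them with earlier work and outlines the proofs. Section 4 draws consequences, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Settings and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\rho_X)$, where $\rho_X$ is the input law, and $\|\cdot\|_{\rm op}$ for the operator norm. The constants $c,C>0$ and those implicit in $\asymp$ do not depend on $d$, $n$, $\lambda$ or the target. The dimension is always taken large enough.

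### 2.1 Kernel Ridge Regression Estimator

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $y_i=f_\rho(x_i)+\varepsilon_i$. Let $X\in\mathbb R^{n\times d}$ be the data matrix and $K=(k(x_i,x_j))_{i,j\le n}$. For $\lambda\ge0$ the estimator is
$$\hat f_\lambda=\sum_{i=1}^n a_i\,k(x_i,\cdot),\qquad \mathbf a=(K+n\lambda I)^{-1}\mathbf y .$$
Its excess risk is $\|\hat f_\lambda-f_\rho\|^2$, and $\lambda=0$ gives kernel interpolation. Throughout,
$$\psi=\psi(x)=|x|^2/d-1,\qquad \psi'=\psi(x'),\qquad \eta=\langle x,x'\rangle/d .$$

### 2.2 Background on Radial Kernels

Let $k(x,x')=h(|x-x'|^2/d)$ with $h$ continuous, nonconstant and independent of $d$. By Schoenberg's theorem [Sch38], $k$ is positive definite in every dimension if and only if
$$h(s)=\int_{[0,\infty)}e^{-us}\,\pi(du)$$
for a finite positive measure $\pi$. A *radial kernel* will always mean a kernel of this form.

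The *number of bandwidths* is $m=\#(\operatorname{supp}\pi\setminus\{0\})\in\{1,2,\dots,\infty\}$. We put $\iota=1$ if $\pi(\{0\})>0$, and $\iota=0$ otherwise. Gaussian kernels have $m=1$ and $\iota=0$. The Laplace kernel $h(s)=e^{-\sqrt s}$, the Matérn kernels and the inverse multiquadrics have $m=\infty$.

The measure $\nu(du)=e^{-2u}\pi(du)$ has all moments, and
$$k(x,x')=\int e^{-u\psi}\,e^{-u\psi'}\,e^{2u\eta}\,\nu(du).\tag{2.1}$$
Define
$$\beta_r=\int\frac{(2u)^r}{r!}\,\nu(du),\qquad \gamma_q=\sum_{r>q}\beta_r>0 .$$
Then $\sum_r\beta_r=h(0)$. The slope $\beta=\beta_1=-2h'(2)$ and the implicit regularization $\gamma=\gamma_1$ are those of [LLS21].

## 3 Main Results

**Assumption 1 (data).** We have $x=\Sigma^{1/2}z$, where $\operatorname{tr}\Sigma=d$ and $cI\preceq\Sigma\preceq CI$. The entries of $z$ are i.i.d. from a fixed law with mean zero, variance one, all moments finite, and infinite support.

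**Assumption 2 (target and noise).** We have $f_\rho\in L^2(\rho_X)$, $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]\le\sigma^2$.

The target may depend on $d$, and it need not belong to the reproducing kernel Hilbert space (RKHS).

### 3.1 Basic result

We start in the proportional regime, with Gaussian data. Put $v=\operatorname{Var}\psi=2\operatorname{tr}(\Sigma^2)/d^2$, and let $t=\psi/\sqrt v$ be the standardized squared norm. Write
$$f_\rho=f_0+f_1t+f_\perp,\qquad f_0,f_1\in\mathbb R,\qquad f_\perp\perp\{1,t\}.$$
Finally, let
$$R=\Big(\beta\frac{XX^\top}{d}+(\gamma+n\lambda)I\Big)^{-1},\qquad \xi=h''(2)-\frac{h'(2)^2}{h(2)} .$$

**Theorem 3.1 (Basic result).** *Let $k$ be a radial kernel, and let Assumption 1 hold with Gaussian $z$. Suppose that $n\asymp d$ and $n\lambda\le C$. Let $f_\rho(-x)=f_\rho(x)$ and $\mathbb Ef_\rho^4\le C$. Let the noise be independent of the inputs, with mean zero, variance $\sigma^2$ and bounded fourth moment. Then*
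$$\|\hat f_\lambda-f_\rho\|^2=\mathsf B+(\sigma^2+\mathsf B)\,\mathsf V+o_P(1),$$
*where*
$$\mathsf B=\|f_\perp\|^2+\frac{f_1^2}{(1+\xi\,v\operatorname{tr}R)^2},\qquad \mathsf V=\frac{\beta^2}{d^2}\operatorname{tr}(RX\Sigma X^\top R).$$

**Remark.** For $\Sigma=I$, the term $\sigma^2\mathsf V$ is the quantity $\mathtt V_1$ of [LLS21], up to a negligible rank-one change. The new factor is in $\mathsf B$.

The ratio $\xi/h(2)$ is the variance of the probability measure $\nu/h(2)$. Hence $\xi\ge0$, with equality exactly for Gaussian kernels. For the target $f_\rho=t$, a Gaussian kernel therefore does no better than the zero predictor at any ratio $n/d$. For every other radial kernel and $n>d$,
$$\mathsf B\le\Big(1+\frac{2\xi\,(n/d-1)}{\gamma+n\lambda}\Big)^{-2},$$
which tends to zero as $n/d$ grows.

### 3.2 Refined result

Theorem 3.1 is the first step of a staircase. For integers $\ell,j\ge0$ define
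$$w(\ell,j)=\begin{cases}j+\lfloor (j-1)/m\rfloor,&\text{if }\iota=1,\ \ell=0,\ j\ge1,\\[2pt] \ell+j+\lfloor j/m\rfloor,&\text{otherwise,}\end{cases}$$
where $\lfloor j/\infty\rfloor=0$. Let
$$\mathcal P_q=\operatorname{span}\big\{\,|x|^{2j}p(x):\ p\text{ a polynomial},\ w(\deg p,j)\le q\,\big\},$$
and let $\Pi_q$ be the orthogonal projection of $L^2(\rho_X)$ onto $\mathcal P_q$.

For a Gaussian kernel, $\mathcal P_q$ is the space of polynomials of degree at most $q$. For $m=\infty$ it is
$$\mathcal P_q^\infty=\{\text{polynomials of degree at most $q$ in the $d+1$ variables }(x,|x|^2)\}.$$

**Theorem 3.2 (Refined result).** *Let $k$ be a radial kernel, let Assumptions 1 and 2 hold, and fix an integer $q\ge0$.*

*(a) Fix $\delta,S>0$, and suppose that $n\le d^S$ and*
$$d^{\,q+\delta}\le\frac{n}{1+n\lambda}\le d^{\,q+1-\delta}.\tag{3.1}$$
*Then, with probability at least $1-d^{-c}$ over $X$,*
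$$\mathbb E_{\mathbf y\mid X}\,\|\hat f_\lambda-\Pi_qf_\rho\|^2\le d^{-c}\,(\|f_\rho\|^2+\sigma^2).$$

*(b) Suppose that $n=o(d^{q+1})$ and $\|f_\rho\|+\sigma\le C$. Then*
$$\inf_{\lambda\ge0}\|\hat f_\lambda-f_\rho\|\ge\|f_\rho-\Pi_qf_\rho\|-o_P(1).$$

**Remark.** In (a) the variance vanishes and the excess risk is asymptotically $\|f_\rho-\Pi_qf_\rho\|^2$. Kernels therefore differ only through the bias. This is compatible with a bias rate of the form $n^{-2\vartheta r}$ as in [LLS21]: the constant in such a bound contains the source norm of the target, which depends on both $d$ and the kernel.

The next result shows that smooth rotation-invariant kernels cannot go beyond $\mathcal P_q^\infty$.

**Theorem 3.3 (Optimality).** *Let Assumption 1 hold. Let $k(x,x')=F(\psi,\psi',\eta)$ be positive definite with RKHS $\mathcal H$, where $F$ is fixed and smooth near $0$, and $\mathbb E\,k(x,x)^2\le C$. Then*
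$$\operatorname{dist}_{L^2}(g,\mathcal P_q^\infty)\le C\,d^{-(q+1)/2}\,\|g\|_{\mathcal H}\qquad\text{for all }g\in\mathcal H.$$
*In particular, suppose that $\mathbb Ey^2\le C$, that $n=o(d^{q+1})$, and that $K+n\lambda I\succeq cI$ with probability tending to one. Then $\operatorname{dist}_{L^2}(\hat f_\lambda,\mathcal P_q^\infty)=o_P(1)$.*

### 3.3 Related work

**Proportional regime.** The linearization of radial kernel matrices is due to El Karoui [EK10]. Risk bounds based on linearization appear in [LR20, LLS21], and exact limits for inner-product kernels in [BMR21]. The closest precedent for Theorem 3.1 is the analysis of Gaussian mixtures in [CBG16, LC19], where the second derivative of $h$ lets a kernel method detect differences between the traces of class covariances. The intercept of the classifier in [LC19] plays the role of our case $\iota=1$, in which the Gaussian kernel is not exceptional at this scale.

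**Polynomial regime.** The projection theorem on the sphere is from [GMMM21]. It was extended to abstract kernels under spectral hypotheses in [MMM22], and refined into precise learning curves in [XHM+22, MS24]. On a sphere $\psi$ is constant, so the effect studied here is absent. The abstract results take the eigenspaces of the kernel as input, and finding them is our main task. Our passage from a spectral gap to the estimator follows the strategy of [GMMM21, MMM22].

Off the sphere, [PWZ24, WL25, RWL26] study inner-product kernels with anisotropic data, and [ZLCL26] studies product kernels. Among radial kernels, only the Gaussian has product form.

**Rotation-invariant kernels.** Donhauser, Wu and Yang [DWY21] prove a one-sided barrier: with $n\asymp d^s$ samples, KRR does no better than a polynomial of degree $2\lfloor2s\rfloor$. They allow more general covariances than we do. Under Assumption 1, Theorem 3.3 lowers the degree to $2\lfloor s\rfloor$ and restricts the estimator to a space of dimension $O(d^{\lfloor s\rfloor})$. Theorem 3.2 shows that this space is attained, and identifies the exact subspace for each radial kernel.

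The Hermite ansatz of [KTLS25] assigns an eigenvalue of order $d^{-r}$ to each Hermite polynomial of degree $r$ for isotropic data. Proposition 3.4 below identifies a small but natural family of exceptions. The triangular elimination in its proof is akin to arguments for the flat limit in fixed dimension [BU21]. To our knowledge, the dependence on the number of bandwidths has not been observed before.

### 3.4 Proof framework

The exponent $j+\lfloor j/m\rfloor$ has a short explanation. For each bandwidth $u$, the function $\psi^ae^{-u\psi}$ has squared RKHS norm of order at most $d^a$. To isolate $\psi^j$ one must combine $j+1$ such functions so that the lower Taylor coefficients cancel. With $m$ bandwidths this forces $a$ up to $\lfloor j/m\rfloor$. Since $\|\psi^j\|^2\asymp d^{-j}$, the resulting eigenvalue has order $d^{-j-\lfloor j/m\rfloor}$.

To make this rigorous we truncate (2.1). Let $e_N$ be the Taylor polynomial of degree $N$ of the exponential, and set
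$$k_N(x,x')=\int e_N(-u\psi)\,e_N(-u\psi')\,e_N(2u\eta)\,\nu(du).$$
This kernel is positive definite and has finite rank. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of its integral operator. The orthonormal eigenfunctions $\varphi_i$ with $\mu_i>0$ are polynomials of degree at most $3N$. Put $D=\dim\mathcal P_q$, and let $\Pi$ be the projection onto $\operatorname{span}(\varphi_1,\dots,\varphi_D)$.

**Proposition 3.4 (Spectral gap).** *Under Assumption 1, for fixed $N\ge q+1$,*
$$D\le Cd^q,\qquad \mu_D\ge c\,d^{-q},\qquad \mu_{D+1}\le C\,d^{-q-1},\qquad \|\Pi-\Pi_q\|_{\rm op}\le Cd^{-1/2}.$$

Let $\Psi=(\varphi_j(x_i))\in\mathbb R^{n\times D}$ and $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_D)$.

**Proposition 3.5 (Implicit regularization).** *In the setting of Theorem 3.2(a), fix $N\ge\max\{q+1,2S+1\}$. With probability at least $1-d^{-c}$,*
$$\|K-\Psi\Lambda\Psi^\top-\gamma_qI\|_{\rm op}\le d^{-c}(1+n\lambda).$$

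Together, these propositions reduce KRR to least squares on $D\ll n$ features.

## 4 Discussion

### 4.1 Sample complexity and regularization

**Corollary 4.1.** *Under Assumptions 1 and 2 with $\sigma\le C$, let $f_\rho=\psi^j/\|\psi^j\|$ with $j\ge1$, and put $w=w(0,j)$.*

- *If $n=o(d^w)$, then $\inf_{\lambda\ge0}\|\hat f_\lambda-f_\rho\|\ge c-o_P(1)$.*
- *If $n\asymp d^s$ for a non-integer $s>w$, then $\|\hat f_0-f_\rho\|=o_P(1)$.*

*Proof.* We have $f_\rho\in\mathcal P_w$. By (A.2) and (A.4) below, $\operatorname{dist}(f_\rho,\mathcal P_{w-1})\ge c$. Apply Theorem 3.2. ∎

This gives Table 1. Since $w(0,j)/j\to1+1/m$, the learning thresholds determine the number of bandwidths.

For the schedule $\lambda=\bar c\,n^{-\vartheta}$ of [LLS21], with $\bar c>0$ and $0<\vartheta\le1$, the middle term of (3.1) has order $n^\vartheta$. The same spaces are then learned in the same order, and the threshold $d^w$ moves to $d^{w/\vartheta}$.

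### 4.2 Tuning a single bandwidth

Our theorems keep $h$ fixed, whereas in practice the bandwidth is tuned. Tuning does not help the Gaussian kernel.

**Proposition 4.2.** *Let $x\sim N(0,I_d)$, let Assumption 2 hold with $\|f_\rho\|+\sigma\le C$, and let $n\le d^{q+1-\delta}$. Let $\hat f_{u,\lambda}$ be the KRR estimator with kernel $e^{-u|x-x'|^2/d}$. Then*
$$\inf_{u>0,\ \lambda\ge0}\|\hat f_{u,\lambda}-f_\rho\|\ \ge\ \min_{\deg p\le q}\|f_\rho-p\|-o_P(1).$$

Thus, for $d^{1+\delta}\le n\le d^{2-\delta}$, no Gaussian kernel learns $t$, while the sum of any two fixed Gaussian kernels with distinct bandwidths does.

### 4.3 Examples

Let $x\sim N(0,I_d)$, and assume the hypotheses of Theorem 3.2(a).

**Quadratic targets.** Take $f_\rho=x^\top Mx-\operatorname{tr}M$ with $M$ symmetric, and $q=1$. A Gaussian kernel explains none of the variance of $f_\rho$. Every other radial kernel explains the fraction $(\operatorname{tr}M)^2/(d\operatorname{tr}M^2)$, which is bounded below when $M$ is positive definite and well conditioned. So the effect is not confined to radial targets.

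**Sine targets.** The space $\mathcal P_q$ is rotation invariant, so the projection of a radial function is radial. By (A.4), it is a polynomial in $t$ containing only powers $j$ with $w(0,j)\le q$. Moreover, $t$ converges to $N(0,1)$ with all moments. For $f_\rho=\sin(\omega t)$, the Hermite expansion of the sine gives the limiting risk
$$e^{-\omega^2}\sum_{j\text{ odd},\ w(0,j)>q}\frac{\omega^{2j}}{j!}.$$

For the unscaled target $\sin(|x|^2)$, the moments
$$\mathbb E\big[|x|^{2j}e^{\mathrm i|x|^2}\big]=(1-2\mathrm i)^{-d/2-j}\,\mathbb E|x|^{2j}$$
are exponentially small. The risk then tends to $1/2$ for every radial kernel and every $q$. The experiments of [LLS21] use this target with a decaying covariance, which Assumption 1 excludes.

## 5 Conclusion

Radial kernels are not interchangeable in high dimensions once the norm of the input is allowed to fluctuate. What they learn at each polynomial scale is determined by the number of Gaussian bandwidths they contain and by the presence of a constant term. The Gaussian kernel learns the smallest space, and the Laplace kernel learns the largest.

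Two cases remain open. We have no exact risk formula at the thresholds $n\asymp d^q$ with $q\ge2$. We also do not treat covariances with harmonic or faster decay, for which a few coordinates dominate the fluctuations of $|x|^2$.

---

The appendices are arranged as follows. Appendix A gives a normal form for polynomials, and Appendix B uses it to prove the spectral gap. Appendix C proves Proposition 3.5 and Theorem 3.2. Appendix D proves Theorem 3.1. Appendix E proves Theorem 3.3 and Proposition 4.2.

## A Polynomials of the data

All polynomials here have degree at most a fixed $M$, and constants may depend on $M$. Let $P_r$ be the orthogonal projection onto the polynomials of degree at most $r$ that are orthogonal to all polynomials of lower degree.

For a homogeneous polynomial $p=\sum_{|\omega|=r}p_\omega x^\omega=\langle T,x^{\otimes r}\rangle$ with $T$ symmetric, the Fischer norm is given by
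$$\|p\|_F^2=\sum_\omega\omega!\,p_\omega^2=r!\,|T|^2.$$
For a polynomial $p$ with homogeneous parts $p_r$, put
$$[p]=\sum_rd^{r/2}\|p_r\|_F .$$
This is equivalent to the RKHS norm of the kernel $\sum_{r\le M}\eta^r$.

**Lemma A.1.** *(a) For each $s<\infty$ we have $\|p\|_{L^s}\le C_s\|p\|_{L^1}$. The same holds for polynomials in two independent inputs $(x,x')$.*

*(b) If $p$ is homogeneous of degree $r$, then $\|P_rp\|\asymp\|p\|_F$, and $\|P_\ell\, p\|\le Cd^{(r-\ell)/4}\|p\|_F$ for $\ell\le r$.*

*Proof.* Let $Q_0,Q_1,\dots$ be the orthonormal polynomials of the law of $z_1$. They exist because this law has infinite support.

(a) This is the usual hypercontractive estimate. The martingale differences of $p$ along $z_1,\dots,z_d$ have the form
$$\Delta_i=\sum_{a\ge1}Q_a(z_i)\,p_{i,a}(z_1,\dots,z_{i-1}),\qquad \deg p_{i,a}<\deg p.$$
Let $s\ge2$. Independence and induction on the degree give $\|\Delta_i\|_{L^s}\le C\|\Delta_i\|$. The inequalities of Burkholder and Minkowski then give
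$$\|p-\mathbb Ep\|_{L^s}^2\le C\sum_i\|\Delta_i\|_{L^s}^2\le C\|p\|^2.$$
The case $s=4$ and Hölder's inequality give $\|p\|\le C\|p\|_{L^1}$.

(b) The substitution $x=\Sigma^{1/2}z$ changes $|T|$ by a bounded factor in either direction, so we may work in $z$. The products $Q_{\omega'}=\prod_iQ_{\omega'_i}(z_i)$ with $|\omega'|=\ell$ form an orthonormal basis of the range of $P_\ell$.

Write $z^\omega=\sum_{\omega'\le\omega}c_{\omega\omega'}Q_{\omega'}$. The coefficients are bounded and $c_{\omega\omega}\asymp1$, which proves the first claim.

Since $\mathbb Ez_1=0$, we have $c_{\omega\omega'}=0$ whenever $\omega_i=1$ and $\omega'_i=0$ for some $i$. Hence the matrix $(c_{\omega\omega'})_{|\omega|=r,\,|\omega'|=\ell}$ has $O(1)$ nonzero entries in each row and $O(d^{(r-\ell)/2})$ in each column. The Schur test proves the second claim. ∎

We use three consequences without further comment.

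- Products satisfy $\|pp'\|\le C\|p\|\|p'\|$.
- The variables $\psi$ and $\eta$ are centered with variance $O(1/d)$, so they are $O(d^{-1/2})$ in every $L^s$.
- The maximum of $|p|$ over polynomially many samples has expectation at most $C_\epsilon d^\epsilon\|p\|_{L^1}$, for every $\epsilon>0$.

For $r>\ell$, Lemma A.1(b) gives $d^{\ell/2}\|P_\ell\, p_r\|\le Cd^{-1/4}d^{r/2}\|p_r\|_F$. Since $P_\ell\,p=\sum_{r\ge\ell}P_\ell\,p_r$, it follows that
$$[p]\asymp\sum_\ell d^{\ell/2}\|P_\ell\, p\|.\tag{A.1}$$

Let $\mathcal Y_\ell$ be the image under $P_\ell$ of the homogeneous harmonic polynomials of degree $\ell$ in $x$. For such a polynomial $H$, the leading homogeneous part of $P_\ell H$ is $H$.

**Lemma A.2 (Normal form).** *Every polynomial of degree at most $M$ has a unique expansion $p=\sum_{\ell+2a\le M}\psi^ag_{\ell,a}$ with $g_{\ell,a}\in\mathcal Y_\ell$. It satisfies*
$$\|p\|\asymp\sum_{\ell,a}d^{-a/2}\|g_{\ell,a}\|\tag{A.2}$$
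*and*
$$[p]\asymp\sum_{\ell,a}d^{(\ell+a)/2}\|g_{\ell,a}\|.\tag{A.3}$$

*Proof.* The part of degree $M$ has a unique harmonic decomposition
$$p_M=\sum_a(|x|^2/d)^aH_{M-2a}.$$
Multiplication by $|x|^2$ is adjoint to the Laplacian in the Fischer inner product. Also, for harmonic $H_\ell$,
$$\nabla^2(|x|^{2a}H_\ell)=2a(d+2\ell+2a-2)\,|x|^{2a-2}H_\ell.$$
So the terms of the decomposition are Fischer-orthogonal, and $\||x|^{2a}H_\ell\|_F\asymp d^{a/2}\|H_\ell\|_F$.

Put $g_{M-2a,a}=P_{M-2a}H_{M-2a}$. By Lemma A.1(b),
$$\sum_ad^{-a/2}\|g_{M-2a,a}\|\asymp\|p_M\|_F\asymp\|P_Mp\|\le\|p\|.$$
Hence $p-\sum_a\psi^ag_{M-2a,a}$ has degree less than $M$ and norm at most $C\|p\|$. Induction on $M$ gives existence and the lower bound on $\|p\|$ in (A.2). The upper bound is the product inequality. Uniqueness follows by comparing leading parts.

By (A.1), $[\psi^ag_{\ell,a}]\le Cd^{(\ell+2a)/2}d^{-a/2}\|g_{\ell,a}\|$, which is the upper bound in (A.3). For the lower bound, expand each $P_rp$ separately. Only indices with $\ell+2a\le r$ occur, so by (A.2) its contribution to the right side of (A.3) is at most $Cd^{r/2}\|P_rp\|$. Sum over $r$ and use (A.1). ∎

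The weight satisfies $w(\ell,j)\le w(\ell,j+1)\le w(\ell,j)+2$ and $w(\ell+1,j)\ge w(\ell,j)+1$. Hence $w(\ell,j+a)\le w(r,j)$ whenever $\ell+2a\le r$. Applying Lemma A.2 to the factor $p$ in the definition of $\mathcal P_q$, we obtain
$$\mathcal P_q=\bigoplus_{w(\ell,j)\le q}\psi^j\,\mathcal Y_\ell .\tag{A.4}$$
In particular, $D\le Cd^q$.

## B Proof of Proposition 3.4

Let $\|\cdot\|_N$ be the RKHS norm of $k_N$.

**Step 1: an equivalent norm.** We have $k_N=\sum_{r\le N}\kappa_r(\psi,\psi')\,\eta^r$, where
$$\kappa_r(\psi,\psi')=\int\frac{(2u)^r}{r!}\,e_N(-u\psi)\,e_N(-u\psi')\,\nu(du).\tag{B.1}$$
Suppose that $m<\infty$, with bandwidths $u_1,\dots,u_m$. In the order of positive definite kernels, $k_N$ lies between two constant multiples of
$$\iota+\sum_{i=1}^me_N(-u_i\psi)\,e_N(-u_i\psi')\sum_{r\le N}\eta^r.$$
If $m=\infty$, the Hankel matrices $(\int u^{r+a+b}\,d\nu)_{a,b\le N}$ are positive definite. In that case $k_N$ lies between two constant multiples of $\sum_{i\le N}(\psi\psi')^i\sum_{r\le N}\eta^r$.

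By the rule for sums of reproducing kernels [Aro50], $\|g\|_N$ is therefore equivalent to the infimum of $|c_0|+\sum_i[p_i]$ over the representations
$$g=\iota c_0+\sum_{i=1}^me_N(-u_i\psi)\,p_i\quad(m<\infty),\qquad g=\sum_{i=0}^N\psi^ip_i\quad(m=\infty),$$
with $\deg p_i\le N$.

We now expand each $p_i$ by Lemma A.2. For each $\ell\le N$, list the resulting polynomials in $\psi$ as $\phi_{\ell,0},\phi_{\ell,1},\dots$, and attach nondecreasing integers $a_{\ell,j}$ to them.

- If $m<\infty$ and $j=am+i-1$ with $1\le i\le m$, take $\phi_{\ell,j}=\psi^ae_N(-u_i\psi)$ and $a_{\ell,j}=a$. If in addition $\iota=1$ and $\ell=0$, insert the constant $1$, with $a=0$, at the head of the list and shift the other indices by one.
- If $m=\infty$, take $\phi_{\ell,j}=\psi^j$ and $a_{\ell,j}=\max\{j-N,0\}$. This is the smallest $a\geq 0$ for which $\psi^j=\psi^i\psi^a$ with $0\le i\le N$.

Each list contains the indices with $\ell+2a_{\ell,j}\le N$. For $j\le q$ we have $w(\ell,j)=\ell+j+a_{\ell,j}$. Since $a_{\ell,j}\le j$, every pair with $w(\ell,j)\le q$ is listed. By (A.3),
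$$\|g\|_N\asymp\inf\Big\{\sum_{\ell,j}d^{(\ell+a_{\ell,j})/2}\|g_{\ell,j}\|\ :\ g=\sum_{\ell,j}\phi_{\ell,j}\,g_{\ell,j},\ \ g_{\ell,j}\in\mathcal Y_\ell\Big\}.\tag{B.2}$$

**Step 2: elimination.** For listed $j\le q$, the Wronskian of $\phi_{\ell,0},\dots,\phi_{\ell,j}$ at $\psi=0$ is nonzero. This is clear if $m=\infty$.

If $m<\infty$, replacing $e_N$ by the exponential leaves the Wronskian unchanged, because $j\le N$. For each $u$ that occurs, the functions are then $e^{-u\psi},\psi e^{-u\psi},\dots$, with consecutive powers of $\psi$. The inserted constant corresponds to $u=0$. These $j+1$ functions form a fundamental system of a linear differential equation of order $j+1$ with constant coefficients, so their Wronskian does not vanish.

We can therefore subtract from each $\phi_{\ell,j}$ a combination of its predecessors, with coefficients independent of $d$, to obtain polynomials
$$\chi_{\ell,j}=c_{\ell,j}\psi^j+O(\psi^{j+1})\ \text{ with }c_{\ell,j}\ne0\quad(j\le q),\qquad \chi_{\ell,j}=O(\psi^{q+1})\quad(j>q).$$
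This change of generators and its inverse are triangular, and $a_{\ell,j}$ is nondecreasing in $j$. Hence (B.2) remains true with $\chi$ in place of $\phi$.

**Step 3: two estimates.** Let $\mathcal F=\sum_{w(\ell,j)\le q}\chi_{\ell,j}\mathcal Y_\ell$. To $g=\sum\chi_{\ell,j}g_{\ell,j}\in\mathcal F$ associate $g^\circ=\sum c_{\ell,j}\psi^jg_{\ell,j}\in\mathcal P_q$. By (A.2),
$$\|g^\circ\|\asymp\sum d^{-j/2}\|g_{\ell,j}\|,\qquad \|g-g^\circ\|\le Cd^{-1/2}\|g^\circ\|.\tag{B.3}$$
Together with (A.4), this shows that $\dim\mathcal F=D$. By (B.2),
$$\|g\|_N\le C\sum d^{w(\ell,j)/2}\,d^{-j/2}\|g_{\ell,j}\|\le Cd^{q/2}\|g\|\qquad(g\in\mathcal F).\tag{B.4}$$

Next take any $g$ in the RKHS of $k_N$, with a nearly optimal representation in terms of the $\chi_{\ell,j}$. Each term has $L^2$ norm at most $Cd^{-\min\{j,q+1\}/2}\|g_{\ell,j}\|$. If $w(\ell,j)>q$, then $\ell+a_{\ell,j}+\min\{j,q+1\}\ge q+1$. Dropping these terms gives
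$$\operatorname{dist}_{L^2}(g,\mathcal F)\le Cd^{-(q+1)/2}\|g\|_N.\tag{B.5}$$

**Step 4: eigenvalues and eigenspaces.** The $\mu_i$ are the min–max values of $\|g\|^2/\|g\|_N^2$. Testing on $\mathcal F$, (B.4) gives $\mu_D\ge cd^{-q}$. Testing on the functions that are $L^2$-orthogonal to $\mathcal F$, (B.5) gives $\mu_{D+1}\le Cd^{-q-1}$.

A unit vector in the range of $\Pi$ has $\|g\|_N\le\mu_D^{-1/2}$. By (B.5), it lies within $Cd^{-1/2}$ of $\mathcal F$, and by (B.3), within $Cd^{-1/2}$ of $\mathcal P_q$. The ranges of $\Pi$ and $\Pi_q$ have the same dimension, so $\|\Pi-\Pi_q\|_{\rm op}\le Cd^{-1/2}$. ∎

## C Proof of the refined result

Call an event *likely* if it has probability at least $1-d^{-c}$ for some $c>0$.

We use Rudelson's inequality in the following form [Ver12, Theorem 5.48]. Let $B$ have $n$ independent rows $B_i$ with common second moment matrix $\Gamma$, and put $\omega=\mathbb E\max_i|B_i|^2\,\log(2n)$. Then
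$$\mathbb E\|B^\top B-n\Gamma\|_{\rm op}\le C\big(\sqrt{n\|\Gamma\|_{\rm op}\,\omega}+\omega\big).\tag{C.1}$$

### C.1 Proof of Proposition 3.5

**Truncation.** As functions of $(\psi,\psi',\eta)$, the kernels $k$ and $k_N$ are smooth near $0$ and agree there to order $N$. The first is bounded, and the second is a polynomial of degree at most $3N$. With $\varrho=|\psi|+|\psi'|+|\eta|$, we therefore have
$$|k-k_N|\le C(\varrho^{N+1}+\varrho^{3N})$$
everywhere. Hence $\|k-k_N\|_{L^2(\rho_X\otimes\rho_X)}\le Cd^{-(N+1)/2}\le C/(nd)$.

On the diagonal, $k(x,x)-k_N(x,x)$ is a fixed polynomial in $\psi$ with constant term $\gamma_N$. Let $K_N$ be the kernel matrix of $k_N$, and bound the off-diagonal part of $K-K_N$ in Frobenius norm. By the inequalities of Markov and Cauchy–Schwarz, it is likely that
$$\|K-K_N-\gamma_NI\|_{\rm op}\le d^{-c},\qquad \Big\|\sum_ia_i(k-k_N)(x_i,\cdot)\Big\|\le\frac{d^{-c}|\mathbf a|}{\sqrt n}\quad\text{for all }\mathbf a.\tag{C.2}$$
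This step uses only $n\le d^S$.

Let $k_>(x,x')=\sum_{i>D}\mu_i\varphi_i(x)\varphi_i(x')$, with kernel matrix $K_>$. Then $K_N=\Psi\Lambda\Psi^\top+K_>$.

**The diagonal of $K_>$.** Factor (B.1) as $\kappa_r=\langle v_r(\psi),v_r(\psi')\rangle$. Here $v_r$ is a fixed polynomial map into $\mathbb R^{N+1}$ with $|v_r(0)|^2=\beta_r$. The maps
$$\Phi_r(x)=v_r(\psi)\otimes d^{-r/2}x^{\otimes r},\qquad r\le N,$$
together form a feature map of $k_N$. Applying projections to each coordinate, we have
$$k_>(x,x)=\sum_{r\le N}|(I-\Pi)\Phi_r(x)|^2.$$

For $r\le q$, the second moment matrix of $(I-\Pi)\Phi_r$ has rank at most $Cd^q$ and norm at most $\mu_{D+1}$. Hence $\mathbb E|(I-\Pi)\Phi_r|^2\le C/d$.

For $r>q$, write
$$\Phi_r=(v_r(\psi)-v_r(0))\otimes d^{-r/2}x^{\otimes r}+\sum_{\ell\le r}v_r(0)\otimes d^{-r/2}P_\ell\, x^{\otimes r}.$$
The first term has mean square $O(1/d)$. By Lemma A.1(b), the second moment matrix of the term with index $\ell$ has norm at most $Cd^{-(r+\ell)/2}$. Its rank is at most $d^\ell$, so for $\ell<r$ the term has mean square $O(d^{-1/2})$. For $\ell=r$, applying $\Pi$ reduces the rank to at most $D$, which leaves mean square at most $CDd^{-r}\le C/d$. Hence $\mathbb E|\Pi\Phi_r|^2\le Cd^{-1/2}$.

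Finally, $|\Phi_r(x)|^2$ is a fixed polynomial in $\psi$ with constant term $\beta_r$. Altogether,
$$\mathbb E\Big|k_>(x,x)-\sum_{q<r\le N}\beta_r\Big|\le Cd^{-1/4}.$$
The function inside the absolute value is a polynomial of bounded degree. By Lemma A.1(a), it is likely that every diagonal entry of $K_>$ is within $d^{-c}$ of $\gamma_q-\gamma_N$.

**The off-diagonal part.** Let $O$ be the off-diagonal part of $K_>$, and put $\zeta=nd^{-q-1}$. For a uniformly random $J\subset\{1,\dots,n\}$, the matrix $O$ is four times the average of its $J\times J^c$ block, padded with zeros. Hence $\mathbb E\|O\|_{\rm op}\le4\,\mathbb E\|B\|_{\rm op}$, where $B=(k_>(x_i,x_j'))_{i,j\le n}$ and $(x_j')$ is an independent copy of the sample.

Given $(x_j')$, the rows of $B$ are i.i.d. Their second moment matrix is at most $\mu_{D+1}K_>'$, where $K_>'$ is the kernel matrix of the copy. Moreover,
$$\mathbb E\,k_>(x,x')^2=\sum_{i>D}\mu_i^2\le\mu_{D+1}\,\mathbb E\,k_N(x,x)\le Cd^{-q-1}.$$
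Thus $\mathbb E\max_i|B_i|^2\le C_\epsilon d^\epsilon\zeta$. By (C.1),
$$(\mathbb E\|O\|_{\rm op})^2\le C\zeta\,\mathbb E\|K_>\|_{\rm op}+C_\epsilon d^{2\epsilon}\zeta\le C\zeta\,\mathbb E\|O\|_{\rm op}+C_\epsilon d^{2\epsilon}\zeta .$$
It follows that $\mathbb E\|O\|_{\rm op}\le C\zeta+C_\epsilon d^\epsilon\sqrt\zeta$.

By (3.1), $\zeta\le d^{-\delta}(1+n\lambda)$. So it is likely that $\|O\|_{\rm op}\le d^{-c}(1+n\lambda)$. Combining this with the diagonal estimate and (C.2) proves the proposition. ∎

### C.2 Proof of Theorem 3.2

**Part (a).** Put $b=\gamma_q+n\lambda\asymp1+n\lambda$ and $\varphi=(\varphi_1,\dots,\varphi_D)$. The polynomial $|\varphi|^2$ has mean $D$, and $D/n\le Cd^{-\delta}$. By (C.1), it is likely that $\|\Psi^\top\Psi/n-I\|_{\rm op}\le d^{-c}$.

We work on this event and on those of Section C.1. There,
$$K+n\lambda I=\Psi\Lambda\Psi^\top+b(I+\Delta),\qquad\|\Delta\|_{\rm op}\le d^{-c},\qquad \|K_>\|_{\rm op}\le Cb.$$
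In particular, $|\mathbf a|\le2|\mathbf y|/b$. With $\theta=\Lambda\Psi^\top\mathbf a$, we can write
$$\hat f_\lambda=\langle\theta,\varphi\rangle+\sum_ia_ik_>(x_i,\cdot)+\sum_ia_i(k-k_N)(x_i,\cdot).$$
The third term has norm at most $Cd^{-c}|\mathbf y|/\sqrt n$ by (C.2). The squared norm of the second is at most
$$\mu_{D+1}\,\mathbf a^\top K_>\mathbf a\le Cd^{-q-1}|\mathbf y|^2/b\le Cd^{-\delta}|\mathbf y|^2/n.$$

For the first term, multiply $\Psi\theta+b(I+\Delta)\mathbf a=\mathbf y$ by $\Psi^\top/n$:
$$\Big(\frac{\Psi^\top\Psi}{n}+\frac bn\Lambda^{-1}\Big)\theta=\frac{\Psi^\top\mathbf y}{n}-\frac bn\Psi^\top\Delta\,\mathbf a.$$
Since $b/(n\mu_D)\le Cd^{-\delta}$, the matrix on the left is $I+O(d^{-c})$. Let $\theta^*=\mathbb E[\varphi f_\rho]$, so that $\Pi f_\rho=\langle\theta^*,\varphi\rangle$. We obtain
$$\|\hat f_\lambda-\Pi f_\rho\|\le Cd^{-c}\frac{|\mathbf y|}{\sqrt n}+\Big|\frac{\Psi^\top\mathbf y}{n}-\theta^*\Big|.\tag{C.3}$$

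By Markov's inequality, it is likely that
$$\mathbb E_{\mathbf y\mid X}|\mathbf y|^2/n\le d^{c}\|f_\rho\|^2+\sigma^2,$$
with the same $c$ as in (C.3). This controls the first term. In the second term, the noise contributes
$$\mathbb E_{\mathbf y\mid X}|\Psi^\top\boldsymbol\varepsilon/n|^2\le2\sigma^2D/n.$$

For the signal, let $G=\{x:|\varphi(x)|^2\le d^{\delta/2}D\}$. By Lemma A.1(a), $\rho_X(G^c)$ decays faster than any power of $d$, so it is likely that all samples lie in $G$. The vector $n^{-1}\sum_i(\varphi f_\rho\mathbf 1_G)(x_i)$ has total variance at most
$$d^{\delta/2}D\|f_\rho\|^2/n\le Cd^{-\delta/2}\|f_\rho\|^2.$$
Its mean differs from $\theta^*$ by at most
$$\sup_{|e|=1}\mathbb E\,|\langle e,\varphi\rangle f_\rho|\,\mathbf 1_{G^c}\le C\|f_\rho\|\,\rho_X(G^c)^{1/4}.$$
Chebyshev's inequality now gives the claim with $\Pi$ in place of $\Pi_q$. Proposition 3.4 finishes the proof.

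**Part (b).** Take $S=q+1$ and $N=2S+1$. On the event (C.2) we have $K\succeq K_N+\gamma_NI/2$. For all $\lambda\ge0$ simultaneously, it follows that $|\mathbf a|\le C|\mathbf y|$ and
$$\mathbf a^\top K_>\mathbf a\le\mathbf a^\top(K+n\lambda I)\mathbf a\le C|\mathbf y|^2.$$
The decomposition of $\hat f_\lambda$ from part (a) then gives
$$\sup_{\lambda\ge0}\|(I-\Pi)\hat f_\lambda\|\le C\Big(\sqrt{n\,d^{-q-1}}+d^{-c}\Big)\frac{|\mathbf y|}{\sqrt n}=o_P(1).$$
Since $\|\hat f_\lambda-f_\rho\|\ge\|(I-\Pi)f_\rho\|-\|(I-\Pi)\hat f_\lambda\|$, the claim follows from Proposition 3.4. ∎

## D Proof of the basic result

In this appendix $h$ and its derivatives are evaluated at $2$. Bold letters denote vectors of sample values.

**Step 1: the kernel matrix.** Put $\alpha=h+h''v$. Under our hypotheses, [EK10, Theorem 2.2] states that
$$K=\alpha\mathbf 1\mathbf 1^\top+h'A+\tfrac12h''A\odot A+\beta XX^\top/d+\gamma I+o_P(1)$$
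in operator norm. Let $g=1+(h'/h)\psi+(h''/(2h))\psi^2$. Then
$$\alpha+h'(\psi+\psi')+\tfrac12h''(\psi+\psi')^2=\alpha\,g(x)g(x')+\xi\psi\psi'+O_{L^2}(d^{-3/2}),$$
and this also holds for $x=x'$. The error matrix has Frobenius norm $o_P(1)$. Therefore
$$K+n\lambda I=\alpha\,\mathbf g\mathbf g^\top+\xi v\,\mathbf t\mathbf t^\top+R^{-1}+o_P(1).\tag{D.1}$$
In particular, $|\mathbf a|=O_P(\sqrt n)$.

**Step 2: the predictor.** Taylor's formula gives
$$k(x',x)=\alpha\,g(x)g(x')+\xi\psi\psi'+\beta\eta-2h''(\psi+\psi')\eta+2h''(\eta^2-\mathbb E_x\eta^2)+O_{L^2}(d^{-3/2}).$$
Here we used $\mathbb E_x\eta^2=x'^\top\Sigma x'/d^2=v/2+O_{L^2}(d^{-3/2})$.

Set $x'=x_i$ and sum against $a_i$. The last three terms then have $L^2$ norms at most
$$C\big(d^{-1/2}+\max_i|\psi(x_i)|\big)\frac{\|X\|_{\rm op}|\mathbf a|}{d},\qquad \frac{C\|X\Sigma X^\top\|_{\rm op}|\mathbf a|}{d^2},\qquad O_P(\sqrt n\,d^{-3/2})\,|\mathbf a|.$$
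The middle bound follows from $\operatorname{Cov}_x(\langle x,x_i\rangle^2,\langle x,x_j\rangle^2)=2(x_i^\top\Sigma x_j)^2$ and $\|B\odot B\|_{\rm op}\le\|B\|_{\rm op}^2$. All three bounds are $o_P(1)$.

With $c_0=\alpha\,\mathbf g^\top\mathbf a$ and $c_1=\xi v\,\mathbf t^\top\mathbf a$, we conclude that
$$\hat f_\lambda=c_0g+c_1t+\beta\langle X^\top\mathbf a,\cdot\rangle/d+o_P(1)\quad\text{in }L^2(\rho_X).\tag{D.2}$$

We have $c_1=O_P(1)$, because $v\le C/d$. By (D.1),
$$c_0\mathbf g+c_1\mathbf t+R^{-1}\mathbf a=\mathbf y+o_P(\sqrt n).$$
Since $|\mathbf g-\mathbf 1|=O_P(1)$, this gives $c_0=O_P(1)$, and then
$$\mathbf a=R(\mathbf y-c_0\mathbf 1-c_1\mathbf t)+o_P(\sqrt n),\qquad \mathbf 1^\top\mathbf a=o_P(n).\tag{D.3}$$

**Step 3: quadratic forms.** Let $W$ be either $R$ or $n\beta^2d^{-2}RX\Sigma X^\top R$. In both cases $\|W\|_{\rm op}\le C$. We claim that, for $p,p'\in\{1,t,y\}$,
$$\frac{\mathbf p^\top W\mathbf p'}{n}=\frac{\operatorname{tr}W}{n}\,\mathbb E[pp']+o_P(1).\tag{D.4}$$

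Multiply each $x_i$ by an independent random sign. This preserves the law of the sample and fixes $\mathbf p$ and $\mathbf p'$, because $f_\rho$ and $t$ are even. It conjugates $W$ by the diagonal matrix of signs. Averaging over the signs, the off-diagonal part of the left side of (D.4) has second moment at most
$$\frac2{n^2}\,\mathbb E\sum_{i\ne j}W_{ij}^2\,p_i^2\,p_j'^2\le\frac C{n^2}\,\mathbb E\sum_i(p_i^4+p_i'^4)=O(1/n).$$

The law of $W$ is also invariant under orthogonal conjugation, because $X$ is Gaussian. Hence $\mathbb E(W_{ii}-\operatorname{tr}W/n)^2=O(1/n)$. The Cauchy–Schwarz inequality and the law of large numbers handle the diagonal part, which proves (D.4).

**Step 4: the risk.** With probability tending to one, $\operatorname{tr}R/n\ge c$. Inserting (D.4) in (D.3) gives
$$c_0=f_0+o_P(1),\qquad c_1=\xi v\operatorname{tr}R\,(f_1-c_1)+o_P(1).$$
Thus $\|f_\rho-c_0g-c_1t\|^2=\mathsf B+o_P(1)$.

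The linear term in (D.2) is odd, so it is orthogonal to this even residual. Its squared norm is $\beta^2d^{-2}\mathbf a^\top X\Sigma X^\top\mathbf a$. By (D.3) and (D.4), this equals $(\sigma^2+\mathsf B)\mathsf V+o_P(1)$. ∎

## E Proofs of the two barriers

### E.1 Proof of Theorem 3.3

Let $L$ be the integral operator of $k$, and let $\Pi^\perp$ be the projection onto the orthogonal complement of $\mathcal P_q^\infty$. The first claim is equivalent to
$$\|\Pi^\perp L\Pi^\perp\|_{\rm op}\le Cd^{-q-1}.$$

Expand $F$ to order $2q+1$. The remainder has Hilbert–Schmidt norm $O(d^{-q-1})$. On a fixed neighborhood of $0$, this follows from Taylor's formula. The complement of the neighborhood has probability smaller than any power of $d$. There we use $k(x,x')^2\le k(x,x)k(x',x')$ and the Cauchy–Schwarz inequality.

The monomial $\psi^a\psi'^b\eta^r$ is the kernel of the operator $S_{a,r}S_{b,r}^*$, where
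$$S_{a,r}T=\psi^ap_T,\qquad p_T=d^{-r/2}\langle T,x^{\otimes r}\rangle.$$
By (A.1), $\|P_\ell\,p_T\|\le Cd^{-\ell/2}|T|$. If $a+\ell\le q$, then $\psi^aP_\ell\,p_T$ lies in $\mathcal P_q^\infty$. Otherwise its norm is at most $Cd^{-(q+1)/2}|T|$. Hence $\|\Pi^\perp S_{a,r}\|_{\rm op}\le Cd^{-(q+1)/2}$, which proves the first claim.

The second claim follows from $\|\hat f_\lambda\|_{\mathcal H}^2\le\mathbf y^\top(K+n\lambda I)^{-1}\mathbf y=O_P(n)$. ∎

### E.2 Proof of Proposition 4.2

Let $K_u$ be the kernel matrix and $\mathcal H_u$ the RKHS at bandwidth $u$.

**The smallest eigenvalue.** Let $\Theta$ be the Gram matrix of the directions $x_i/|x_i|$. Expand $s^{q+1}$ in the Gegenbauer polynomials of the sphere in $\mathbb R^d$, normalized to equal $1$ at $s=1$. The coefficients are nonnegative, and the top one tends to $1$ as $d\to\infty$.

Each Gegenbauer polynomial, applied entrywise to $\Theta$, gives a positive semidefinite matrix. For $n\le d^{q+1-\delta}$, the matrix of degree $q+1$ is $I+o_P(1)$ in operator norm [GMMM21, Proposition 3]. So, with probability tending to one,
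$$\Theta^{\odot(q+1)}\succeq I/2\qquad\text{and}\qquad\max_i|\psi(x_i)|\le1/2.$$

On this event, keeping only the term of degree $q+1$ in $e^{2u\eta}$ shows that $K_u\succeq c\,u^{q+1}I$ for $u\le1$. For $u>1$, the Schur product theorem gives $K_u=K_1\odot K_{u-1}\succeq cI$. Hence, for all $u>0$ and $\lambda\ge0$,
$$\|\hat f_{u,\lambda}\|_{\mathcal H_u}^2\le C\min\{u,1\}^{-q-1}|\mathbf y|^2.\tag{E.1}$$

**The spectrum.** Define $\tau\in(0,1)$ by $\tau/(1-\tau)^2=2u/d$. By Mehler's formula [RW06, Section 4.3.1], the distinct eigenvalues of the integral operator are $(1-\tau)^d\tau^r$ for $r\ge0$. The eigenspaces with $r\le q$ together span
$$\mathcal U_u=\{e^{-u'\psi}p:\deg p\le q\}$$
for some $0\le u'\le u$. The next eigenvalue satisfies
$$(1-\tau)^d\tau^{q+1}\le C\min\{u,1\}^{q+1}d^{-q-1}.$$
With (E.1), this gives $\operatorname{dist}(\hat f_{u,\lambda},\mathcal U_u)^2\le Cd^{-q-1}|\mathbf y|^2=o_P(1)$, uniformly in $u$ and $\lambda$.

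If $u\le d^{1/4}$, the exponential moments of the chi-square law give $\|e^{-u'\psi}-1\|_{L^4}\le Cd^{-1/4}$. By Lemma A.1(a), the projection onto $\mathcal U_u$ is then within $Cd^{-1/4}$ of the projection onto the polynomials of degree at most $q$.

If $u>d^{1/4}$, then $\tau\ge d^{-3/4}$, and the largest eigenvalue is at most $e^{-d^{1/4}}$. By (E.1), $\|\hat f_{u,\lambda}\|=o_P(1)$ uniformly. The claim follows in both cases. ∎
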